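\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\epn}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\drem}{\delta^{\mathrm{rem}}}

\begin{document}
\begin{center}
{\LARGE Asymptotically Universal Treatment Allocations\\[4pt]
for Smooth Conditional Treatment Effects}
\end{center}
\begin{center}
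Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
\centerline{\bf Abstract}

Covariate-dependent Neyman allocation is efficient for the average treatment effect whatever the target population. We ask whether one allocation can be best for every question about treatment effects, against competing designs that are tailored to the question and adapt to outcomes. A question is any bounded loss that depends on the outcome distribution only through the conditional treatment effect function. A competitor is charged its worst risk over nearby outcome distributions with the same effect function. We assume that the $d$ covariates have a density bounded above and below on a cube, that the conditional outcome distributions are equicontinuous and nondegenerate with moments of all orders, and that the effect function has H\"older smoothness $\beta>d/2$. With two arms and any $\lambda>1$, a two-stage Neyman trial on $\lambda n$ patients then asymptotically matches every trial on $n$ patients, for all questions at once. With $K$ arms we give the inflation factor above which one design matches all others. It lies between $K/2$ and $K-1$ and equals $K/2$ for equal variances. No adaptive design can lower it if the model admits small smooth perturbations. The smoothness condition is sharp: for two arms, binary outcomes and $\beta\le d/2$, no design is universally optimal on a H\"older neighborhood of constant response rates with unequal variances.

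\vspace{.5cm}
\noindent Key words: comparison of experiments; covariate-dependent randomization; multi-arm trial; Neyman allocation; response-adaptive design; transportability

\section{Introduction}\label{intro}

An allocation rule must be chosen before a trial starts, while many of the questions put to its data arise afterwards. The rule of \citet{n34}, which allocates in proportion to outcome standard deviations, is derived for a single question, the estimation of an average treatment effect (ATE). Applied conditionally on baseline covariates, it gives the covariate-dependent randomization (CDR) design with the best nonparametric efficiency bound for the ATE \citep{h11,z23}. \citet{z25} found that the same CDR design remains optimal when the ATE is transported, generalized or post-stratified to a different target population. This invariance suggests that the investigator may not need to know the question at all.

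Existing theory supports that suggestion for particular questions or in finite-dimensional models. \citet{a22} proved that no stratified or outcome-adaptive design improves on the optimized efficiency bound for a fixed regular estimand. \citet{ls26} expressed the bound for any sequential design through its average propensity score. \citet{d26} use the target-free nature of the Neyman split within finitely many strata, and \citet{ad22} proved its minimax optimality for selecting the better of two arms. \citet{hp23} represent batched adaptive experiments in local parametric models by Gaussian ones, and \citet{l22} obtain sampling rules that are optimal for all objectives in a Bayesian Gaussian model with a scalar state of interest. These results do not cover general questions about the conditional treatment effect as a function. Examples include the ATE in a target with an infinite efficiency bound, the ATE in a subpopulation chosen from the data, and the choice of an unrestricted treatment rule.

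This article compares designs over all such questions simultaneously. We allow any bounded loss that involves the outcome distribution only through the conditional effects, and we evaluate a competitor by its worst risk over nearby values of the remaining, nuisance, features. Suppose the effect function has smoothness $\beta>d/2$ and the regularity conditions of Section \ref{pre} hold. We show that data from a CDR trial can then be transformed into data from any other trial that is smaller by more than an explicit factor, with exactly the same effect function and vanishing error in total variation. For two arms and the Neyman rule the factor is one, and the rule can be learned from a negligible pilot stage. For $K$ arms with equal variances it is $K/2$. In models that admit small smooth perturbations, these factors cannot be improved by any design. Thus they measure exactly what can be gained by knowing the question and adapting to outcomes. When $\beta\le d/2$, we show that two questions about a binary outcome can require incompatible allocations.

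Our framework is the comparison of experiments \citep{b53,lc64}. The threshold $d/2$ is familiar from Gaussian approximations to nonparametric regression \citep{bl96,bz98,gn02,r08}, where the design is not adaptive and the errors follow a specified family. Here the competing design is arbitrary and the nuisance functions need not be estimable at any rate. Sources of the individual techniques are credited where they are used.

Section \ref{uta} states the results, Section \ref{nr} evaluates the factors in some examples, and Section \ref{cr} discusses their scope. The three theorems are proved in the Supplementary Materials that follow.

\section{Universal Treatment Allocations}\label{uta}

\subsection{Preliminaries}\label{pre}

Consider treatments $a=0,\dots,K-1$, where $K\ge2$. A generic patient has covariates $W\in[0,1]^d$ with distribution $F$, and potential outcomes $Y(a)$ in a given Borel set $\mathcal Y\subseteq\R$. An \emph{outcome law} $Q$ specifies the distributions $Q_a(\cdot|w)$ of $Y(a)$ given $W=w$. Their means $m(a,w)$ and standard deviations $\sigma_a(w)$ form the $K$-vectors $m(w)$ and $\sigma(w)$. The \emph{effect function} is
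$$
\delta(w)=\delta_Q(w)=Cm(w),
$$
where $C$ is a given $r\times K$ matrix with rank $r$ and no zero column. In the main example, which we call \emph{all contrasts}, $\delta$ consists of the differences $m(a,\cdot)-m(0,\cdot)$, $a\ge1$. With $d_2$ denoting the quadratic Wasserstein distance, put
$$
\varrho(Q,Q')=\sup_{a,w}d_2\{Q_a(\cdot|w),Q'_a(\cdot|w)\}.
$$
This distance bounds the differences in conditional means and standard deviations. For binary outcomes, $\varrho^2$ is the largest difference in response probabilities.

Let $F^*$ be a target covariate distribution and $U$ any external information about it. For instance, $U$ may be a target cohort (transportation), the covariates of non-participants (generalization), a list of stratum weights (post-stratification), or $F^*$ itself. Let $G$ collect $F$, $F^*$ and the distribution of $U$. No overlap condition is imposed on $F^*$. Fix a constant $B>1$ and a class $\mathcal Q$ of outcome laws.

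\begin{asmp}\label{as1}
Trial patients are independent and identically distributed, and independent of $U$. The distribution $F$ has a Lebesgue density with values in $[1/B,B]$.
\end{asmp}

\begin{asmp}\label{as2}
(i) We have $\sigma_a(w)\ge1/B$, and each absolute moment of $Q_a(\cdot|w)$ is bounded, uniformly in $a$, $w$ and $Q\in\mathcal Q$. (ii) The maps $w\mapsto Q_a(\cdot|w)$, $Q\in\mathcal Q$, are equicontinuous with respect to $d_2$. (iii) For some $\beta>0$, each coordinate of $\delta_Q$, $Q\in\mathcal Q$, has $\beta$-H\"older norm at most $B$.
\end{asmp}

\noindent In (iii), the derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $B$, and those of the highest order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. Only $\delta$ is required to be smooth. Finitely many categorical covariates can be added by taking several copies of the cube, with no change in the proofs.

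A \emph{design} on $n$ patients chooses the treatment $A_i$ as a function of $U$, all of $W_1,\dots,W_n$, the earlier outcomes $Y_1,\dots,Y_{i-1}$ and an independent random seed. It then observes $Y_i=Y_i(A_i)$. This includes stratification, matching, rerandomization, response-adaptive randomization and the dropping of arms. A CDR design draws the $A_i$ independently with probabilities $p_a(W_i)$.

A \emph{procedure} $T$ is a design together with a possibly randomized rule that maps the data to an action. A \emph{loss} is any function of the action, $\delta$ and $G$ with values in $[0,1]$, measurable in the action. It may depend on $n$. Write $R(T;Q,G)$ for the expected loss, and define the \emph{local risk}
$$
R_\epsilon(T;Q,G)=\sup\{R(T;Q',G):\ \delta_{Q'}=\delta_Q,\ \varrho(Q,Q')\le\epsilon\},
$$
where $Q'$ ranges over outcome laws on $\mathcal Y$, not necessarily in $\mathcal Q$.

\begin{dfn}\label{def}
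A sequence of designs $D_N$ on $N$ patients is \emph{$\lambda$-universal} on $\mathcal Q$ if the following holds for each $\epsilon>0$ and all sufficiently large $N$. For every loss and every procedure $T$ on $n=\lfloor N/\lambda\rfloor$ patients, there is a procedure $T'$ with design $D_N$ such that
$$
R(T';Q,G)\le R_\epsilon(T;Q,G)+\epsilon
$$
for all $Q\in\mathcal Q$ and all $G$ satisfying Assumption \ref{as1}. The sequence is \emph{universally optimal} if it is $\lambda$-universal for every $\lambda>1$.
\end{dfn}

\begin{rmk}
The competitor's design may depend on the loss, while $D_N$ may not. The comparison is made at every effect function and every target, without maximizing or averaging over them. The supremum in $R_\epsilon$ concerns only the nuisance, and plays the role of regularity in efficiency theory. Some such provision is necessary. Otherwise a competitor could guess $m(0,\cdot)$, assign nobody to control, and win whenever the guess is exactly right.
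\end{rmk}

For lower bounds, the model must contain enough perturbations. We call $Q\in\mathcal Q$ an \emph{interior point} if, for every infinitely differentiable $h:[0,1]^d\to\R^K$ and all small $t>0$, there is $Q^t\in\mathcal Q$ with mean vector $m+th$ such that $\varrho(Q^t,Q)\to0$ and
$$
\KL\{Q_a(\cdot|w),Q^t_a(\cdot|w)\}\le\frac{t^2h_a(w)^2}{2\sigma_a(w)^2}+o(t^2)
$$
uniformly in $(a,w)$ as $t\to0$. Here $\KL$ is the Kullback--Leibler divergence. Shifts of normal means and of binary response probabilities satisfy this bound.

\subsection{General Results}\label{gr}

Let $\mathcal C$ be the row space of $C$. For a probability vector $p$ and $\sigma\in(0,\infty)^K$, define
\begin{equation}\label{ell}
\ell(p,\sigma)=\max_{c\in\mathcal C\setminus\{0\}}\frac{\sum_ac_a^2\sigma_a^2/p_a}{(\sum_a|c_a|\sigma_a)^2},
\qquad
\Lambda(\sigma)=\min_p\ell(p,\sigma),
\end{equation}
with $\ell=\infty$ if some $p_a=0$. The ratio compares the variance for estimating $c\cdot m$ under allocation $p$ with the variance under the Neyman allocation for that particular $c$. Thus $\ell$ is a standardized maximum variance criterion, of the kind studied by \citet{ds98}.

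We have $\ell\ge1$ by the Cauchy--Schwarz inequality, $\ell\le K$ at equal allocation, and $\ell\to\infty$ as any $p_a\to0$, locally uniformly in $\sigma$. The minimizer $p^\circ(\sigma)$ is unique, because the normalized coordinatewise harmonic mean of two distinct minimizers would do strictly better. It follows that $p^\circ$ is positive and that $p^\circ$ and $\Lambda$ are continuous.

When $\sigma$ is unknown we use a \emph{two-stage design} in the manner of \citet{h11}. The first $n_0=\lceil N^{1/2}\rceil$ patients form a pilot and are randomized equally. Divide $[0,1]^d$ into dyadic cubes with side length in $(1/(2\log N),1/\log N]$. Let $\widehat Q_a(\cdot|w)$ be the empirical distribution of the pilot outcomes in arm $a$ and in the cube containing $w$, and let $\widehat\sigma_a(w)$ be its standard deviation. The remaining patients are randomized independently with probabilities $p^\circ\{\widehat\sigma(W_i)\}$, or equally where this is undefined. This design does not use $U$, the target, the loss or $\beta$.

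\begin{thm}\label{t1}
Let Assumptions \ref{as1} and \ref{as2} hold with $\beta>d/2$. Suppose that either
\begin{itemize}
\item[(a)] $D_N$ is CDR with a fixed continuous positive $p$, and $\lambda>\sup_{Q\in\mathcal Q}\max_w\ell\{p(w),\sigma(w)\}$; or
\item[(b)] $D_N$ is the two-stage design, and $\lambda>\sup_{Q\in\mathcal Q}\max_w\Lambda\{\sigma(w)\}$.
\end{itemize}
Then $(D_N)$ is $\lambda$-universal on $\mathcal Q$.

More strongly, there are numbers $\epsilon_N\to0$ with the following property. For every design $D$ on $\lfloor N/\lambda\rfloor$ patients, there is a randomized transformation of the data from $D_N$, not depending on $(Q,G)$, whose output is within total variation distance $\epsilon_N$ of
$$
\int P^D_{Q',G}\,\Pi(\mathrm dQ')
$$
for all $Q\in\mathcal Q$ and all $G$. Here $P^D_{Q',G}$ is the joint distribution of $U$, the seed and the trial data under $D$. The probability measure $\Pi$, which may depend on $(N,Q,G)$, is concentrated on laws with $\delta_{Q'}=\delta_Q$ and $\varrho(Q,Q')\le\epsilon_N$.
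\end{thm}

The proof divides the covariate space into cells on which $\delta$ is nearly polynomial. The CDR data in each cell are converted into a Gaussian observation of the polynomial coefficients, and these observations are then used to run the competing trial. When $\beta$ is close to $d/2$ there are almost as many cells as patients, so errors of the size given by the central limit theorem would accumulate. We therefore use conversions whose errors are smaller than every power of the cell size.

The next result shows that the constants are exact. Fix $F$, take no external data, and let $\bar p_{N,a}(w)=N^{-1}\sum_i\pr_Q(A_i=a|W_i=w)$ be the average propensity score of $D_N$.

\begin{thm}\label{t2}
Let Assumptions \ref{as1} and \ref{as2} hold with any $\beta>0$, and let $Q$ be an interior point of $\mathcal Q$. If an arbitrary sequence of designs is $\lambda$-universal on $\mathcal Q$, then every weak limit point $\bar p$ of $(\bar p_N)$ in $L^2(F)$ satisfies
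$$
\ell\{\bar p(w),\sigma(w)\}\le\lambda\quad\text{for almost every }w.
$$
In particular $\lambda\ge\max_w\Lambda\{\sigma(w)\}$, and $\lambda\ge\max_w\ell\{p(w),\sigma(w)\}$ for CDR with a fixed continuous positive $p$.
\end{thm}

Theorem \ref{t2} is a testing counterpart of the efficiency bounds of \citet{a22} and \citet{ls26}. Its proof uses only tests about average effects in target populations. The substance of Theorem \ref{t1} is therefore that, when $\beta>d/2$, no other question demands more of a CDR design than these do.

\subsection{The Case of Two Arms}\label{two}

Let $K=2$ and $\delta=m(1,\cdot)-m(0,\cdot)$. Then $\ell(p,\sigma)=(\sigma_1^2/p_1+\sigma_0^2/p_0)/(\sigma_1+\sigma_0)^2$. This equals one exactly when $p_1$ is the Neyman probability
$$
p_{\textup{opt}}(w)=\frac{\sigma_1(w)}{\sigma_1(w)+\sigma_0(w)}.
$$
Theorems \ref{t1} and \ref{t2} now give the following.

\begin{cor}\label{c1}
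Let $K=2$ with $\delta$ the difference in means, and let Assumptions \ref{as1} and \ref{as2} hold with $\beta>d/2$. The two-stage Neyman design is universally optimal on $\mathcal Q$. Conversely, every universally optimal sequence of designs has $\bar p_{N,1}\to p_{\textup{opt}}$ weakly at each interior point of $\mathcal Q$.
\end{cor}

For the target ATE $\Delta^*=\int\delta\dd F^*$, one may take the loss $\min(1,|\widehat\Delta-\Delta^*|/t_n)$ for any sequence $t_n>0$. The invariance found by \citet{z25} thus persists, in the sense of Definition \ref{def}, when the efficiency bound is infinite or cannot be attained, and even when $F^*$ is singular. The same design is optimal for estimating $\delta$ in any norm and for choosing a treatment rule, with errors and regrets rescaled and truncated. It is also optimal for testing homogeneity and for selecting a subpopulation together with an estimate of its ATE. The best attainable risk need not be known in any of these problems.

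\subsection{The Case of Several Arms}\label{sev}

\begin{cor}\label{c2}
For all contrasts among $K$ arms,
\begin{equation}\label{pair}
\ell(p,\sigma)=\max_{a\ne a'}\frac{\sigma_a^2/p_a+\sigma_{a'}^2/p_{a'}}{(\sigma_a+\sigma_{a'})^2},
\qquad
\frac K2\le\Lambda(\sigma)\le K-1.
\end{equation}
Suppose also that Assumptions \ref{as1} and \ref{as2} hold with $\beta>d/2$, and that $\sigma_0(w)=\dots=\sigma_{K-1}(w)$ for all $w$ and all $Q\in\mathcal Q$. Then equal randomization is $\lambda$-universal for every $\lambda>K/2$. If $\mathcal Q$ has an interior point, no sequence of designs is $\lambda$-universal for any $\lambda<K/2$.
\end{cor}

\begin{proof}
Let $e_a$ be the unit vectors. A nonzero contrast is $c=\sum_{a,a'}t_{aa'}(e_a-e_{a'})$ with $t_{aa'}=c_a^+c_{a'}^-/\sum_{a''}c_{a''}^+$, and $\sum t_{aa'}(\sigma_a+\sigma_{a'})=\sum_a|c_a|\sigma_a$. When this sum is one, $c$ is a convex combination of the vectors $(e_a-e_{a'})/(\sigma_a+\sigma_{a'})$. The numerator in \eqref{ell} is convex in $c$, which proves the formula for $\ell$.

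The Cauchy--Schwarz inequality gives $(p_a+p_{a'})\ell\ge1$, and summing over pairs gives $\ell\ge K/2$. Equality holds for equal variances and equal allocation. For the upper bound, let $x_a=\sigma_a/(\sigma_a+\min_{a'\ne a}\sigma_{a'})$. Then $\sigma_a^2/x_a+\sigma_{a'}^2/x_{a'}\le(\sigma_a+\sigma_{a'})^2$, so $p\propto x$ has $\ell\le\sum_ax_a$. The two arms with the smallest $\sigma_a$ contribute one to this sum, and every other arm less than one. The remaining claims follow from Theorems \ref{t1} and \ref{t2}.
\end{proof}

Formula \eqref{pair} reduces universality to pairwise comparisons. A CDR trial need only be more precise, by a fixed margin, than a dedicated two-arm Neyman trial on $n$ patients for each pair of arms at each covariate value. Under the conditions of Theorem \ref{t1}, it then matches every adaptive $K$-arm trial on $n$ patients.

\subsection{The Case of Rough Effects}\label{rough}

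Corollary \ref{c1} fails without its smoothness condition, and no other design can replace Neyman's.

\begin{thm}\label{t3}
Let $K=2$, $\mathcal Y=\{0,1\}$ and $\delta=m(1,\cdot)-m(0,\cdot)$, and let Assumptions \ref{as1} and \ref{as2} hold with $\beta\le d/2$. Suppose that $\mathcal Q$ contains all laws whose two response probability functions lie in some $\beta$-H\"older neighborhood of constants $\mu_0,\mu_1\in(0,1)$. Suppose the standard deviations $\{\mu_a(1-\mu_a)\}^{1/2}$ take two different values $\sigma_-<\sigma_+$. Then every $\lambda$-universal sequence of designs has
$$
\lambda\ge1+\frac{(\sigma_+-\sigma_-)^2}{2(\sigma_+^2+2\sigma_+\sigma_--\sigma_-^2)}>1.
$$
\end{thm}

On sufficiently small H\"older neighborhoods of this kind, a universally optimal design therefore exists if and only if $\beta>d/2$. The obstruction comes from the task of identifying which of many very small subgroups benefit more than a benchmark. Most subgroups contain at most one patient, and this task calls for 1:1 allocation, while the ATE calls for Neyman allocation.

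\subsection{Extension to Other Effect Measures}\label{ext}

Ratios and odds ratios of target means are not functions of the mean differences alone. They are covered by taking $C$ to be the identity, in which case Assumption \ref{as2}(iii) applies to every $m(a,\cdot)$. Then $\ell(p,\sigma)=\max_a1/p_a$ and $\Lambda=K$. This value is unsurprising, as each arm is then as large as the whole competing trial.

For a general $C$, we have $\Lambda=1$ if and only if $r=1$. Indeed, $\ell=1$ requires a positive $p$ with $p_a\propto|c_a|\sigma_a$ for every nonzero $c\in\mathcal C$. This is possible if $r=1$, but if $r\ge2$ some such $c$ has a zero coordinate. Suppose Assumptions \ref{as1} and \ref{as2} hold with $\beta>d/2$ and $\mathcal Q$ has an interior point. Then a universally optimal design exists exactly when the effect function is a single linear combination of the arm means.

\section{Numerical Results}\label{nr}

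The values in this section are computed from \eqref{pair} and involve no simulation. Table \ref{tab} shows that, with more than two arms, allocation in proportion to standard deviations can require a larger factor than equal allocation.

\begin{table}[ht]
\caption{The allocation $p^\circ$ and the inflation factors $\ell(p,\sigma)$ of three allocations, for all contrasts.}\label{tab}
\begin{center}
\begin{tabular}{llccc}
\hline\hline
$\sigma$&$p^\circ(\sigma)$&$p=p^\circ$&Equal $p$&$p\propto\sigma$\\
\hline
$(1,2)$&$1:2$&1.000&1.111&1.000\\
$(1,1,1)$&$1:1:1$&1.500&1.500&1.500\\
$(1,1,2)$&$7:7:8$&1.571&1.667&2.000\\
$(1,2,2)$&$1:\sqrt2:\sqrt2$&1.629&1.667&1.667\\
$(1,1,1,3)$&$7:7:7:9$&2.143&2.500&3.000\\
\hline
\end{tabular}
\end{center}
\end{table}

For two arms, 1:1 randomization has $\ell=1+\{(\sigma_1-\sigma_0)/(\sigma_1+\sigma_0)\}^2$. If a binary outcome has all conditional response probabilities in $[0.1,0.9]$, this is at most $17/16$. For $[0.2,0.8]$ it is at most $82/81$. Under the conditions of Theorem \ref{t1}, a 1:1 trial with 6.3\% or 1.3\% more patients, respectively, thus asymptotically matches every adaptive design on every question about risk differences.

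Larger gains require strongly unequal variances. In the simulation model of \citet{z25}, $\log(\sigma_1/\sigma_0)$ ranges over $[-2.5,3.5]$, so the factor for 1:1 randomization is $1+\tanh^2(1.75)\approx1.886$. Their reported gains of optimal CDR for four particular estimands range from 1.240 to 1.389.

\section{Concluding Remarks}\label{cr}

For two arms and smooth effects, the optimal CDR design is indifferent to the target population because it can asymptotically emulate every other design. With more arms, the cost of serving all questions is determined by pairwise variances.

The results have several limits. They are asymptotic and control risks up to an additive error, so they do not compare exponentially small error probabilities. The losses do not count benefit to trial participants or savings from early stopping, which are separate reasons to adapt. The local risk leaves the nuisance unrestricted, and other allocations may be preferable under a trusted model for the individual arms. The transformation in Theorem \ref{t1} shows that a suitable analysis exists, and is not proposed for practical use. Finally, Theorem \ref{t3} gives only a lower bound on the best factor for $\beta\le d/2$, whose exact value remains open.

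\appendix
\section*{Supplementary Materials}

We write $\lesssim$ for inequality up to a constant and $\preceq$ for the positive semidefinite order. A quantity is \emph{negligible} in $\nu$ if it is $O(\nu^{-j})$ for every $j$. We repeatedly use a consequence of the Marcinkiewicz--Zygmund inequality. If $\nu$ independent centered variables have each moment uniformly bounded, so does their sum divided by $\nu^{1/2}$. Their average therefore exceeds any fixed positive level with negligible probability.

\section{Auxiliary Results}

\subsection*{Changing a mean by tilting}

\begin{lem}\label{tilt}
Under Assumption \ref{as2}(i), for each $\eta>0$ there are $\rho>0$ and $H<\infty$ with the following property. Every distribution $P$ within $d_2$-distance $\rho$ of some $Q_a(\cdot|w)$, $Q\in\mathcal Q$, has a function $s_P$ with
$$
|s_P|\le H,\quad\int s_P\dd P=0,\quad\int ys_P(y)\dd P(y)=1,\quad\int s_P^2\dd P\le\frac{1+\eta}{\var_P(Y)}.
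$$
\end{lem}

\begin{proof}
Let $\chi(y)$ be $y$ clipped to $[-t,t]$, and put $s_P=(\chi-\epn_P\chi)/\cov_P(Y,\chi)$. Both $\chi(y)$ and $y-\chi(y)$ are nondecreasing, so $\cov_P(Y,\chi)\ge\var_P(\chi)$ and $\int s_P^2\dd P\le1/\var_P(\chi)$. The function $y-\chi(y)$ is 1-Lipschitz, so its $L^2(P)$ norm is at most $\rho$ plus its norm under $Q_a(\cdot|w)$. This is uniformly small for large $t$ and small $\rho$. Since $P$ has standard deviation at least $1/B-\rho$, the claims follow.
\end{proof}

For $|h|\le1/(2H)$, let $P[h]$ have density $1+hs_P$ with respect to $P$. This distribution is affine in $h$, and its mean exceeds that of $P$ by $h$. A maximal coupling gives $d_2(P[h],P)^2\le2\int y^2|hs_P|\dd P\lesssim|h|$, and the chi-square bound gives $\KL(P[h],P[h'])\le2H^2(h-h')^2$.

For an outcome law $Q$ and $h:[0,1]^d\to\R^K$, define $Q[h]$ by tilting each $Q_a(\cdot|w)$ by $h_a(w)$. Under any design on at most $N$ patients, the chain rule for $\KL$ and Pinsker's inequality give
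\begin{equation}\label{tv}
\|P^D_{Q[h],G}-P^D_{Q[h'],G}\|_{\rm TV}\lesssim N^{1/2}\sup_w|h(w)-h'(w)|.
\end{equation}
The same bound holds conditionally on $U$ and the covariates.

\subsection*{A nearly positive kernel}

We construct signed kernels that perform the required conversions exactly, and then discard their negative parts. This strategy is developed for other models by \citet{lbp24}. The products below are familiar from the central limit argument of \citet{m74} and, with a Poisson number of factors, from unbiased estimation of exponentials \citep{b06}.

Let $\phi$ be the standard normal density on $\R^k$, with $k$ fixed. For a finite sequence $x=(x_1,\dots,x_J)$ in $\R^k$, put $\kappa_x=\prod_l(1-x_l\cdot\nabla)\phi$. Integration by parts gives
\begin{equation}\label{lap}
\int e^{u\cdot z}\kappa_x(z)\dd z=e^{u\cdot u/2}\prod_l(1+u\cdot x_l),\qquad u\in\mathbb C^k,
\end{equation}
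where the dot product is bilinear. In particular $\int\kappa_x=1$. For real $u$ with all $1+u\cdot x_l>0$, comparing transforms gives
\begin{equation}\label{shift}
\kappa_x(z)e^{u\cdot z-|u|^2/2}=\kappa_{\tilde x}(z-u)\prod_l(1+u\cdot x_l),
\qquad\tilde x_l=\frac{x_l}{1+u\cdot x_l}.
\end{equation}

\begin{lem}\label{pos}
Fix $\eta\in(0,1)$. If $\sum_lx_lx_l^T\preceq(1-\eta)I$ and $\max_l|x_l|\le\varepsilon$, with $\varepsilon$ sufficiently small, then $\int\kappa_x^-\le c_1\exp(-c_2/\varepsilon^2)$. The constants depend only on $(\eta,k)$.
\end{lem}

\begin{proof}
Let $R=\eta/(4\varepsilon)$ and $\bar x=\sum_lx_l$. For $|u|\le R$, the vectors in \eqref{shift} satisfy $|\tilde x_l|\le2\varepsilon$ and $\tilde\Sigma=\sum_l\tilde x_l\tilde x_l^T\preceq(1-\eta/2)I$. By Fourier inversion,
$$
\kappa_{\tilde x}(z)=(2\pi)^{-k}\int e^{-\mathrm it\cdot z-|t|^2/2}\prod_l(1+\mathrm it\cdot\tilde x_l)\dd t.
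$$
The integrand has modulus at most $e^{-\eta|t|^2/4}$, so $|\kappa_{\tilde x}|\lesssim1$. At $z=\sum_l\tilde x_l$ and for $|t|\le\varepsilon^{-1/4}$, it equals $\exp\{-t^T(I-\tilde\Sigma)t/2+O(\varepsilon|t|^3)\}$. Hence $\kappa_{\tilde x}(\sum_l\tilde x_l)\ge(2\pi)^{-k/2}-o(1)>0$, uniformly as $\varepsilon\to0$. By \eqref{shift}, $\kappa_x$ is positive at $u+\sum_l\tilde x_l(u)$ whenever $|u|\le R$.

Let $R'=\eta R/2$ and $|z-\bar x|\le R'$. The map $u\mapsto z-\sum_l\tilde x_l(u)$ has derivative $\tilde\Sigma$ and takes the value $z-\bar x$ at zero. It is therefore a contraction of the ball $|u|\le R$ into itself. Its fixed point shows that $\kappa_x(z)>0$.

For $|z-\bar x|>R'$, apply \eqref{shift} with $u=R'(z-\bar x)/|z-\bar x|$. Since $\prod_l(1+u\cdot x_l)\le e^{u\cdot\bar x}$, we obtain $|\kappa_x(z)|\lesssim e^{-R'|z-\bar x|/2}$. The integral of this bound over $|z-\bar x|>R'$ is $\lesssim e^{-R'^2/4}$.
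\end{proof}

\begin{lem}\label{rand}
Fix $\eta\in(0,1/2)$. Let $x_1,x_2,\dots$ be independent with common mean $\zeta/\nu$. Suppose $\nu\epn(x_lx_l^T)\preceq(1-2\eta)I$ and each moment of $\nu^{1/2}|x_l|$ is uniformly bounded. Let $x=(x_1,\dots,x_J)$, where $J=\nu$ or $J$ is an independent Poisson variable with mean $\nu$. Then $\epn\|\kappa_x\|_1^2\lesssim1$, and $\epn\int\kappa_x^-$ is negligible in $\nu$.
\end{lem}

\begin{proof}
For real $u$ and $t$ with $|u|=1$,
$$
\epn|1+(u+\mathrm it)\cdot x_l|^2\le1+\{2u\cdot\zeta+(1-2\eta)(1+|t|^2)\}/\nu.
$$
For either choice of $J$, we have $\epn(1+y/\nu)^J\le e^y$ when $y\ge-\nu$. Plancherel's identity and \eqref{lap} therefore give
$$
\epn\int\kappa_x(z)^2e^{2u\cdot(z-\zeta)}\dd z\le(2\pi)^{-k}e^2\int e^{-2\eta|t|^2}\dd t.
$$
Sum this over the $2k$ signed unit coordinate vectors $u$. The resulting weight is at least $\exp(2\|z-\zeta\|_\infty)$, whose reciprocal is integrable. The Cauchy--Schwarz inequality gives the first claim.

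Except with negligible probability, $J\le(1+\eta/2)\nu$, $\max_{l\le J}|x_l|\le\nu^{-1/4}$ and $\sum_{l\le J}x_lx_l^T\preceq(1-\eta)I$. On this event use Lemma \ref{pos}. On its complement use the first claim and the Cauchy--Schwarz inequality.
\end{proof}

If a signed density integrates to one, its total variation distance from its normalized positive part equals its negative mass. This yields conversions in both directions.

\begin{lem}\label{conv}
(a) Let $X_1,\dots,X_L$ be independent in $\R^k$ with a common unknown mean $\mu$. Suppose their covariances are $\preceq(1-4\eta)I$ for a fixed $\eta>0$, and each central absolute moment is uniformly bounded. There is a randomized map of $(X_1,\dots,X_L)$, not depending on their distributions, whose output differs from $N(L^{1/2}\mu,I)$ by a total variation distance negligible in $L$.

(b) Let $\eta$ and $P$ be as in Lemma \ref{tilt}, let $b$ be a positive integer, and put $\tau^2=\var_P(Y)/\{(1+2\eta)b\}$. There is a randomized map, not depending on $h$, that converts one $N(h,\tau^2)$ observation into a vector whose total variation distance from $b$ independent draws from $P[h]$ is negligible in $b$. This holds uniformly in $P$ and $|h|\le h_0$, where $h_0>0$ depends only on $(\eta,H)$.
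\end{lem}

\begin{proof}
(a) Let $\widehat\mu$ be the mean of the first $L_0=\lceil L^{1/2}\rceil$ observations. Except with negligible probability, $|\widehat\mu-\mu|^2\le\eta$. Condition on such a $\widehat\mu$. Put $\nu=L-L^{3/4}$, draw a Poisson variable $J$ with mean $\nu$, and let
$$
x_l=L^{1/2}(X_{L_0+l}-\widehat\mu)/\nu,\qquad\zeta=L^{1/2}(\mu-\widehat\mu).
$$
The event $J>L-L_0$ has negligible probability, and the map may act arbitrarily there. For the analysis, set $X_l=\mu$ for $l>L$. Lemma \ref{rand} applies for large $L$. Moreover,
$$
\epn\prod_{l\le J}(1+\mathrm it\cdot x_l)=\epn(1+\mathrm it\cdot\zeta/\nu)^J=e^{\mathrm it\cdot\zeta},
$$
so $\epn\kappa_x=\phi(\cdot-\zeta)$ by \eqref{lap}. Draw from the density proportional to $\kappa_x^+$ and add $L^{1/2}\widehat\mu$. The result is within $\epn\int\kappa_x^-$ of $N(L^{1/2}\mu,I)$.

(b) Dividing by $\tau$, we observe $z\sim N(u,1)$ with $u=h/\tau$. For $y\in\mathcal Y^b$ put $x_l=\tau s_P(y_l)$. The function $y\mapsto\kappa_x(z)/\phi(z)$ integrates to one under $P^b$, because it is affine in each $x_l$ and $\int s_P\dd P=0$. Draw $y$ from its normalized positive part. By \eqref{lap}, the average of the signed density over $z$ is $\prod_l\{1+hs_P(y_l)\}$, the density of $P[h]^b$. By \eqref{shift}, the error is therefore at most
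$$
\iint\kappa_x^-(z)e^{uz-u^2/2}\dd z\dd P^b(y)=\epn_{P[h]^b}\int\kappa_{\tilde x}^-.
$$
Under $P[h]^b$, the $\tilde x_l$ are independent with mean zero, $b^{1/2}\tilde x_l$ is bounded, and
$$
b\epn\tilde x_l^2\le\frac{1+\eta}{(1+2\eta)(1-h_0H)}<1
$$
for small $h_0$. Apply Lemma \ref{rand} with $\nu=b$.
\end{proof}

\subsection*{Adaptive Gaussian observations}

Linear normal experiments are ordered by their information matrices \citep{ht74}. We need a version with adaptive sampling and a random nuisance. Its proof adds observations to make the information nonrandom, a device also used by \citet{a22}.

\begin{lem}\label{gauss}
Let $\theta$ be a finite-dimensional parameter and $\xi\sim N(0,b^{-1}I)$ an unobserved vector. An experiment makes a bounded number of observations $Z_t=u_t\cdot\theta+v_t\cdot\xi+\varepsilon_t$, with independent standard normal errors. The coefficients $(u_t,v_t)$ and the decision to stop depend on earlier observations and an independent seed. Suppose a fixed positive definite matrix $\mathcal I$ satisfies
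\begin{equation}\label{schur}
\min_{\xi'}\Big\{\sum_t(u_t\cdot\theta+v_t\cdot\xi')^2+b|\xi'|^2\Big\}\le\theta^T\mathcal I\theta
\end{equation}
for every realization and every $\theta$. Then the seed and the observations can be generated, with exactly their joint distribution, from one $N(\theta,\mathcal I^{-1})$ observation without knowing $\theta$.
\end{lem}

\begin{proof}
Given the seed and $\xi$, the likelihood is $\prod_t\phi(Z_t-u_t\cdot\theta-v_t\cdot\xi)$. After integrating out $\xi$, the likelihood ratio of $\theta$ to zero has the form $\exp(\theta\cdot S-\theta^T\mathcal J\theta/2)$. Here $S$ and $\mathcal J$ are statistics, and $\theta^T\mathcal J\theta$ is the left side of \eqref{schur}. Append an observation $Z'\sim N\{(\mathcal I-\mathcal J)^{1/2}\theta,I\}$. The likelihood ratio becomes $\exp(\theta\cdot S'-\theta^T\mathcal I\theta/2)$, where $S'=S+(\mathcal I-\mathcal J)^{1/2}Z'$.

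This ratio has expectation one at zero for every $\theta$. Hence $S'\sim N(0,\mathcal I)$ at zero, and $S'\sim N(\mathcal I\theta,\mathcal I)$ at $\theta$. Since $S'$ is sufficient, we may set it equal to $\mathcal I$ times the given observation and draw everything else from its conditional distribution given $S'$.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Write $n=\lfloor N/\lambda\rfloor$. Choose $\lambda_0<\lambda_1<\lambda$, with $\lambda_0$ strictly above the supremum in (a) or (b). Choose $\eta>0$ with $(1+2\eta)(1+\eta)\lambda_0<\lambda_1$, and use it to define all tilts. Every bound below is uniform in $Q\in\mathcal Q$, $G$ and $D$. The transformation returns an arbitrary value if any of its steps is undefined. Let $C^+$ be a right inverse of $C$.

\medskip\noindent\emph{Step 1: The pilot.}
In case (a) as well, use the first $n_0$ patients to form $\widehat Q$ as in Section \ref{gr}. Except with negligible probability, each of the $O(\log^dN)$ combinations of cube and arm contains at least $N^{1/3}$ pilot patients. Given these memberships, their outcomes are independent draws from a mixture of the $Q_a(\cdot|w)$ over the cube. By equicontinuity and convexity of $d_2^2$, this mixture is within $o(1)$ of $Q_a(\cdot|w)$ for every $w$ in the cube.

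For a distribution on the line with bounded eighth moment, the empirical distribution of $l$ draws has expected squared $d_2$-error $\lesssim l^{-1/2}$ \citep[Theorem 1]{fg15}. Markov's inequality and a union bound now give numbers $\rho_N\to0$ with $\pr\{\varrho(\widehat Q,Q)>\rho_N\}\to0$. Condition on a pilot with $\varrho(\widehat Q,Q)\le\rho_N$. For large $N$, Lemma \ref{tilt} applies to $\widehat Q$. Write $\widehat m$ for its mean vector and $\widehat\delta=C\widehat m$.

\medskip\noindent\emph{Step 2: Cells and polynomials.}
Since $\beta>d/2$, there is $\alpha\in(0,1)$ with $2\beta(1-\alpha)>d$. Divide $[0,1]^d$ into $M\asymp n^{1-\alpha}$ equal dyadic \emph{cells}. For large $N$ they refine the pilot cubes, so $\widehat Q$ is constant on each cell. Put $\bar n=n/M$ and $b=\lceil\bar n^{1/2}\rceil$. Both grow like positive powers of $n$, so a quantity negligible in either remains negligible after multiplication by $n$.

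Let $f(w)\in[0,1]^q$ list the monomials of degree less than $\beta$ in the coordinates obtained by rescaling the cell of $w$ to the unit cube. Taylor's theorem gives $r\times q$ matrices $\Theta_j$ such that, on cell $j$,
\begin{equation}\label{taylor}
\delta(w)-\widehat\delta(w)=\Theta_jf(w)+\drem(w),\qquad\sup_w|\drem(w)|\lesssim M^{-\beta/d}=o(n^{-1/2}).
\end{equation}
Equivalence of norms on polynomials gives $\max_j|\Theta_j|=o(1)$. By \eqref{tv}, at a cost of $o(1)$ we may suppose that outcomes after the pilot follow $Q[-C^+\drem]$. This law has effect function $\widehat\delta+\Theta_jf$ on cell $j$ and uniformly bounded moments. Its means and standard deviations are within $o(1)$ of those of $\widehat Q$.

Let $p(w)$ denote the randomization probabilities used after the pilot. They are bounded away from zero. Let $p_j$ and $\widehat\sigma_j$ be the values of $p$ and $\widehat\sigma$ at the center of cell $j$, and put
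$$
V_j=C\diag(\widehat\sigma_{ja}^2/p_{ja})C^T.
$$
The eigenvalues of $V_j$ are bounded above and away from zero. By continuity, $\ell(p_j,\widehat\sigma_j)\le\lambda_0$ for all $j$ when $N$ is large.

The emulated trial will use the covariates of the patients in $\mathcal N=\{n_0+1,\dots,n_0+n\}$. This is possible because $\lambda>1$. Let $\Gamma_j$ be the sum of $f(W_i)f(W_i)^T$ over the members of $\mathcal N$ in cell $j$. Divide \emph{all} post-pilot patients in cell $j$, in order of arrival, into $L_j$ blocks of size $b$, discarding any remainder. Let $\Gamma_{jl}$ be the corresponding sum over block $l$.

By Assumption \ref{as1}, $F_j=F(\text{cell }j)\asymp1/M$, and $\Psi_j=\epn\{f(W)f(W)^T|W\in\text{cell }j\}$ has eigenvalues bounded away from zero. Bernstein's inequality and a union bound show that, except with negligible probability,
$$
bL_j=\{\lambda+o(1)\}nF_j,\qquad\Gamma_j=nF_j\{\Psi_j+o(1)\},\qquad\Gamma_{jl}=b\{\Psi_j+o(1)\}
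$$
for all $j$ and $l$. In particular, $L_j\Gamma_{jl}\succeq\{\lambda-o(1)\}\Gamma_j$. Condition on such covariates and on $U$. With $\theta_j=\operatorname{vec}(\Theta_j)$, define
$$
\mathcal I_j=\lambda_1\Gamma_j\otimes V_j^{-1},\qquad\text{so that}\qquad
\theta_j^T\mathcal I_j\theta_j=\lambda_1\tr(V_j^{-1}\Theta_j\Gamma_j\Theta_j^T).
$$

\medskip\noindent\emph{Step 3: From the CDR trial to Gaussian observations.}
Let $C_a$ be column $a$ of $C$. For a post-pilot patient in cell $j$, the vector
$$
\widetilde Y_i=C_{A_i}\{Y_i-\widehat m(A_i,W_i)\}/p_{A_i}(W_i)
$$
has mean exactly $\Theta_jf(W_i)$, covariance $V_j+o(1)$ and bounded moments. These vectors are conditionally independent. The least squares estimator from block $l$,
$$
\widehat\theta_{jl}=\sum_{i\in\text{block }l}\{\Gamma_{jl}^{-1}f(W_i)\}\otimes\widetilde Y_i,
$$
is therefore unbiased for $\theta_j$, and
$$
\cov(\widehat\theta_{jl})\preceq\{1+o(1)\}\Gamma_{jl}^{-1}\otimes V_j\preceq\{\lambda_1/\lambda+o(1)\}L_j\mathcal I_j^{-1}.
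$$
Put $X_l=L_j^{-1/2}\mathcal I_j^{1/2}\widehat\theta_{jl}$. This is a sum of $b$ independent vectors $\widetilde Y_i$ with matrix coefficients of size $O(b^{-1/2})$, so its central moments are bounded. As $\lambda_1<\lambda$ and $L_j\asymp b$, Lemma \ref{conv}(a) applies in every cell. With negligible total error, we obtain independent observations
\begin{equation}\label{Z}
Z_j\sim N(\theta_j,\mathcal I_j^{-1}),\qquad j=1,\dots,M.
\end{equation}

\medskip\noindent\emph{Step 4: An auxiliary experiment that runs $D$.}
Fix a finite regular grid in $[0,1]^q$ that contains the corners. For each $i\in\mathcal N$, independently round $f(W_i)$ at random to a neighboring grid point $g_i$, so that $\epn g_i=f(W_i)$. Cell $j$ contains $O(\bar n)$ members of $\mathcal N$, and the eigenvalues of $\Gamma_j$ are of order $\bar n$. A sufficiently fine fixed grid therefore ensures, for every realization,
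\begin{equation}\label{round}
\sum_gn_{jg}\,gg^T\preceq(1+\eta)\Gamma_j,
\end{equation}
where $n_{jg}$ counts the members of $\mathcal N$ in cell $j$ with $g_i=g$.

For each cell $j$ and grid point $g$, let $\xi_{jg}$ be an independent $N(0,b^{-1}I)$ vector in the null space of $C$. Put
$$
h_{jg}=C^+\Theta_jg+\xi_{jg}\in\R^K,\qquad\tau_{ja}^2=\widehat\sigma_{ja}^2/\{(1+2\eta)b\}.
$$
The auxiliary experiment keeps a list of unused outcomes for each triple $(j,g,a)$, initially empty. It runs $D$ on $U$ and the covariates indexed by $\mathcal N$. When $D$ assigns arm $a$ to a patient in cell $j$ with $g_i=g$, that patient receives the next outcome on list $(j,g,a)$. If the list is empty, the experiment first makes a new $N(h_{jga},\tau_{ja}^2)$ observation. It converts this into $b$ outcomes by Lemma \ref{conv}(b), with $P$ the value of $\widehat Q_a$ on cell $j$. The design sees neither the $g_i$ nor the unused outcomes.

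Except with negligible probability, $\max_{j,g}|\xi_{jg}|\le b^{-1/4}$, so that $\max_{j,g}|h_{jg}|=o(1)$. Fix such a $\xi$. At most $n$ conversions occur, so with negligible error we may replace each by exact independent draws. Because tilts are affine, averaging over the rounding then gives exactly the trial $D$ under $\widehat Q[\bar h]$, where on cell $j$
$$
\bar h(w)=C^+\Theta_jf(w)+\sum_g\pr(g_i=g|W_i=w)\,\xi_{jg}.
$$
By \eqref{tv}, this differs by $o(1)$ from the trial under
$$
Q'=\widehat Q[\bar h+C^+\drem].
$$
Since $C\xi_{jg}=0$, equation \eqref{taylor} gives $\delta_{Q'}=\delta_Q$. Also, $Q'$ is an outcome law on $\mathcal Y$ and $\varrho(Q',Q)=o(1)$.

\medskip\noindent\emph{Step 5: Generating the auxiliary experiment from \eqref{Z}.}
We first show that for each $j$ and $y\in\R^r$ there is $h\in\R^K$ with
\begin{equation}\label{dual}
Ch=y,\qquad\max_ah_a^2/\widehat\sigma_{ja}^2\le\lambda_0\,y^TV_j^{-1}y.
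\end{equation}
This is a duality of the type introduced by \citet{e52}. Put $t=(\lambda_0y^TV_j^{-1}y)^{1/2}$. The compact convex set $\{Ch:|h_a|\le t\widehat\sigma_{ja}\text{ for all }a\}$ has support function
$$
t\sum_a|(C^Tu)_a|\,\widehat\sigma_{ja}\ge t(u^TV_ju/\lambda_0)^{1/2}\ge u\cdot y,\qquad u\in\R^r.
$$
The first inequality is $\ell(p_j,\widehat\sigma_j)\le\lambda_0$, and the second is Cauchy--Schwarz. Hence the set contains $y$, proving \eqref{dual}.

We now verify \eqref{schur} for arbitrary matrices $\Theta_j$. For each $(j,g)$, apply \eqref{dual} to $y_{jg}=\Theta_jg$ and take $\xi'_{jg}=h-C^+y_{jg}$. This vector lies in the null space of $C$, and $|\xi'_{jg}|\lesssim|\Theta_j|$. Whatever $D$ does, the $K$ lists belonging to $(j,g)$ are refilled at most $n_{jg}/b+K$ times in total. Each refill, \emph{whichever arm it serves}, contributes at most $(1+2\eta)b\lambda_0\,y_{jg}^TV_j^{-1}y_{jg}$ to the sum in \eqref{schur}. The total for cell $j$, including $b\sum_g|\xi'_{jg}|^2$, is at most
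\begin{align*}
&(1+2\eta)\lambda_0\sum_gn_{jg}\,y_{jg}^TV_j^{-1}y_{jg}+O(b)|\Theta_j|^2\\
&\qquad\le\{(1+2\eta)(1+\eta)\lambda_0+o(1)\}\tr(V_j^{-1}\Theta_j\Gamma_j\Theta_j^T)\le\theta_j^T\mathcal I_j\theta_j
\end{align*}
for large $N$, by \eqref{round} and $b=o(\bar n)$. Summing over $j$ gives \eqref{schur} with the block diagonal matrix $\mathcal I=\diag(\mathcal I_1,\dots,\mathcal I_M)$. By Lemma \ref{gauss}, the output of the auxiliary experiment, averaged over $\xi$, can be generated exactly from \eqref{Z}.

\medskip\noindent\emph{Step 6: Conclusion.}
The transformation applies Step 3 followed by the map from Lemma \ref{gauss}, and retains $U$ and $(W_i)_{i\in\mathcal N}$. Neither map uses $Q$ or $G$. Set $Q'=Q$ when the pilot or $\xi$ is exceptional, and let $\Pi$ be the distribution of $Q'$. The law $Q'$ is random only through the pilot and $\xi$, which are independent of $U$ and $(W_i)_{i\in\mathcal N}$. Removing the conditioning therefore proves the total variation bound.

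Finally, given a procedure $T$ with design $D$, let $T'$ apply the decision rule of $T$ to the transformed data. The loss function is the same under $Q$ and $Q'$, so
$$
R(T';Q,G)\le\int R(T;Q',G)\,\Pi(\mathrm dQ')+\epsilon_N\le R_{\epsilon_N}(T;Q,G)+\epsilon_N.
$$
This proves $\lambda$-universality.\qed

\section{Proof of Theorem \ref{t2}}

Work along a subsequence on which $\bar p_N\to\bar p$ weakly, and put $n=\lfloor N/\lambda\rfloor$. Such subsequences exist, and $\bar p(w)$ is a probability vector almost everywhere. Fix a nonzero $c\in\mathcal C$ and a smooth $h$ such that $c\cdot h$ is nonnegative and not identically zero. With $m$ and $\sigma$ evaluated at $Q$, let
$$
S=\sum_a|c_a|\sigma_a,\qquad I=\int\frac{(c\cdot h)^2}{S^2}\dd F,\qquad
I'=\int\sum_a\frac{\bar p_ah_a^2}{\sigma_a^2}\dd F.
$$
Take the target $\mathrm dF^*\propto(c\cdot h/S^2)\dd F$. Consider testing, with zero-one loss, whether $\int c\cdot m\dd F^*$ equals its value at $Q$. This quantity is a function of $\delta$ and $F^*$, and it has a different value at each $Q^{t/\sqrt n}$, $t>0$.

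The competitor uses CDR with $p_a=|c_a|\sigma_a/S$ and rejects when $X_n>zI^{1/2}$, where
$$
X_n=n^{-1/2}\sum_{i=1}^n\frac{c\cdot h(W_i)}{S(W_i)}\,\sgn(c_{A_i})\,\frac{Y_i-m(A_i,W_i)}{\sigma_{A_i}(W_i)}.
$$
By Lyapunov's theorem, $X_n$ converges in distribution to $N(0,I)$ under $Q$ and to $N(tI,I)$ under $Q^{t/\sqrt n}$. Let $Q'$ be within $\epsilon$ of either law and have the same effect function. Couple the two trials with the same covariates and treatments and with quantile-coupled outcomes. The mean of each summand depends on the outcome law only through its effect function. The differences of the summands are thus independent and centered, and the two versions of $X_n$ differ by $O(\epsilon)$ in $L^2$. As $n\to\infty$ and then $\epsilon\to0$, the two local risks therefore tend to $1-\Phi(z)$ and $\Phi(z-tI^{1/2})$, where $\Phi$ is the standard normal distribution function.

By universality, there are tests based on $D_N$ whose error probabilities are asymptotically no larger. By the chain rule, the divergence between the data distributions of $D_N$ under $Q$ and $Q^{t/\sqrt n}$ is at most $\lambda t^2I'/2+o(1)$. A test with error probabilities $e_1$ and $e_2$ forces this divergence to be at least $(1-e_1)\log(1/e_2)-\log2$. Hence
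$$
\lambda t^2I'/2\ge-\Phi(z)\log\Phi(z-tI^{1/2})-\log2.
$$
Divide by $t^2/2$, let $t\to\infty$, and then let $z\to\infty$. This gives $\lambda I'\ge I$.

Now take $h(w)=\psi(w)h^0$, where $c\cdot h^0>0$ and $\psi\ge0$ is an arbitrary smooth function. It follows that, for almost every $w$,
$$
\lambda\sum_a\bar p_a(w)(h^0_a)^2/\sigma_a(w)^2\ge(c\cdot h^0)^2/S(w)^2.
$$
By continuity and a countable dense choice of $(c,h^0)$, one null set serves for all such pairs. Choosing $c$ with $c_a\ne0$, and $h^0$ supported on coordinate $a$, shows that $\bar p_a(w)>0$. Choosing $h^0_a=c_a\sigma_a(w)^2/\bar p_a(w)$ then gives $\sum_ac_a^2\sigma_a(w)^2/\bar p_a(w)\le\lambda S(w)^2$, which is the first claim. The others follow because $\sigma$, $\ell$ and $\Lambda$ are continuous and $F$ has a positive density.\qed

\section{Proof of Theorem \ref{t3}}

Let $F$ be uniform and let $Q$ have the constant response probabilities $\mu_0,\mu_1$. This is an interior point of $\mathcal Q$. Work along a subsequence on which $\bar p_N\to\bar p$ weakly, and put $\pi_a=\int\bar p_a\dd F$ and $n=\lfloor N/\lambda\rfloor$. Theorem \ref{t2} and Jensen's inequality give
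\begin{equation}\label{first}
\frac{\sigma_0^2}{\lambda\pi_0}+\frac{\sigma_1^2}{\lambda\pi_1}\le(\sigma_0+\sigma_1)^2.
\end{equation}
We show that also $\lambda\pi_a\ge1/2$ for each $a$. We use a sign-guessing problem in the spirit of the nonequivalence example of \citet{bz98}.

Fix $a$, a number $\gamma>0$, and a smooth function $\psi$ with values in $[0,1]$, compact support in $(0,1)^d$ and integral $\bar\psi$. Divide the covariate space into $M=\lceil(n/\gamma)^{1/d}\rceil^d$ equal cubes, and let $\psi_j$ be $\psi$ rescaled to cube $j$. For $\xi\in\{-1,1\}^M$, define $Q_\xi$ by changing only the response probability of arm $a$, so that
$$
\delta=\mu_1-\mu_0+t\sum_j\xi_j\psi_j,\qquad t=c_0M^{-1/2}.
$$
The perturbation has H\"older norm $\lesssim c_0M^{\beta/d-1/2}\le c_0$. Thus all $Q_\xi$ belong to $\mathcal Q$ if $c_0>0$ is small enough, depending on $\psi$ but not on $\gamma$.

An action is a vector $\widehat\xi\in\{-1,1\}^M$, and the loss is $\{1-\sin(M^{-1/2}\widehat\xi\cdot\xi)\}/2$. This is an admissible loss because $\xi_j$ is the sign of the average of $\delta-(\mu_1-\mu_0)$ over cube $j$. Call $\epn\sin(M^{-1/2}\widehat\xi\cdot\xi)$, with $\xi$ uniformly distributed, the \emph{gain} of a procedure.

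If $E_j$ are independent signs with means $z_j$, then
$$
\epn\exp\Big(\mathrm iM^{-1/2}\sum_jE_j\Big)=\prod_j\{\cos(M^{-1/2})+\mathrm iz_j\sin(M^{-1/2})\}.
$$
When $\max_j|z_j|\to0$, the modulus tends to $e^{-1/2}$ and the argument is $M^{-1/2}\sum_jz_j+O(M^{-1/2})$. Therefore
\begin{equation}\label{sine}
\epn\sin\Big(M^{-1/2}\sum_jE_j\Big)=e^{-1/2}\sin\Big(M^{-1/2}\sum_jz_j\Big)+o(1).
\end{equation}

The competitor randomizes 1:1. It sets $\widehat\xi_j=(2A_i-1)(2Y_i-1)$ for the first patient $i$ in cube $j$, and tosses a coin if the cube is empty. Given the covariates, this sign has mean $\delta(W_i)$ under every binary outcome law. The competitor's local risk thus equals its risk. With $\xi$ uniform, the products $\widehat\xi_j\xi_j$ are independent given the covariates, with mean $t\psi_j(W_i)$ in occupied cubes and zero elsewhere. The fraction of occupied cubes tends to $1-e^{-\gamma}$ in probability, and the first patient's position is uniform within each. By \eqref{sine}, the gain tends to
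\begin{equation}\label{gain}
e^{-1/2}\sin\{c_0(1-e^{-\gamma})\bar\psi\}.
\end{equation}

Now consider any procedure with design $D_N$, and put $s(y)=(y-\mu_a)/\sigma_a^2$. However the design adapts, the likelihood ratio of $Q_\xi$ to $Q$ is
$$
\prod_j\ \prod_{i:\,W_i\in\text{cube }j,\ A_i=a}\{1+(2a-1)t\xi_j\psi_j(W_i)s(Y_i)\}.
$$
The $\xi_j$ are therefore independent given the data. The posterior mean of $\xi_j$ is $\tanh[\sum_i\artanh\{(2a-1)t\psi_j(W_i)s(Y_i)\}]$, with $i$ ranging over the patients in the inner product above. Its absolute value is at most $\{1+o(1)\}t\sum_i|s(Y_i)|$. With probability tending to one, no cube contains more than $\log n$ patients, so these means tend to zero uniformly.

Given $\xi$, the past and $A_i=a$, the expectation of $|s(Y_i)|$ is $2+O(t)$. Let $N_a$ be the size of arm $a$. Applying \eqref{sine} conditionally on the data and the action, and using $\sin y\le|y|$, bounds the gain by
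$$
2e^{-1/2}c_0\,\epn(N_a)/M+o(1).
$$
The divergence between the data distributions under $Q$ and $Q_\xi$ is $\lesssim Nt^2=O(\gamma)$, uniformly in $\xi$. By Pinsker's inequality, $\epn(N_a)/N\le\pi_a+O(\gamma^{1/2})+o(1)$. Also, $N/M\to\lambda\gamma$. Averaging the inequality in Definition \ref{def} over $\xi$ and comparing with \eqref{gain}, we obtain
$$
\sin\{c_0(1-e^{-\gamma})\bar\psi\}\le2c_0\lambda\gamma\{\pi_a+O(\gamma^{1/2})\}.
$$
Divide by $c_0\gamma$, let $\gamma\to0$, and then let $\bar\psi\to1$. This gives $\lambda\pi_a\ge1/2$.

Finally, let $x\ge1/2$ be the value of $\lambda\pi_a$ for the arm with standard deviation $\sigma_-$. By \eqref{first},
$$
\lambda\ge x+\frac{\sigma_+^2}{(\sigma_++\sigma_-)^2-\sigma_-^2/x}.
$$
The right side is increasing for $x\ge\sigma_-/(\sigma_++\sigma_-)$, a number less than $1/2$. Its value at $x=1/2$ is the stated bound.\qed

\end{document}
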